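# The deterministic parallel complexity of nonmonotone variational inequalities with a Minty solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection algorithms for nonmonotone variational inequalities usually generate one half-space per iteration. We determine how much can be gained by generating many at once. Let the mapping be 1-Lipschitz on $\mathbb R^n$, let the dual (Minty) problem have a solution in the unit ball, and allow $M$ evaluations of the mapping per round. For all $n$, $M$ and $0<\varepsilon\le1$, the least number of rounds in which a deterministic method can guarantee residual $\varepsilon$ is, up to absolute multiplicative and additive constants,
$$\frac ns\ln\Big(1+\frac{s}{n\varepsilon^2}\Big),\qquad\text{where}\quad s=1+\frac{\ln^2(4M)}{n+\ln(4M)}.$$
Only rounds of evaluations are counted. In particular, $e^{\sqrt n}$ evaluations per round save at most a constant factor over one evaluation per round. For $\varepsilon\le n^{-4}$, the same formula holds on the subclass of pseudomonotone mappings. For randomized methods we prove the lower bound with $\ln(4M)$ in place of $s$.

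**Keywords** Variational inequalities · Projection algorithm · Nonmonotone · Pseudomonotone · Parallel complexity · Weak nets

**Mathematics Subject Classification (2020)** 90C33 · 90C60 · 68Q17 · 52A23

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality problem asks for a point of
$$S:=\{x\in C:\langle F(x),u-x\rangle\ge0\ \ \forall u\in C\}.$$
The solutions of the **dual** problem form the set
$$S_D:=\{x\in C:\langle F(u),u-x\rangle\ge0\ \ \forall u\in C\}.$$
Minty's lemma gives $S_D\subset S$. The two sets coincide if $F$ is pseudomonotone, that is, if
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0 .$$

Many projection algorithms work by separating the current point from $S_D$ with a half-space [3–5]. Ye and He [2] obtained global convergence from $S_D\ne\emptyset$ alone by keeping all these half-spaces. The infeasible projection algorithm (IPA) of Ye [1] also keeps them all, but projects only onto the farthest one. Ye argues that the growing list is harmless, because its members can be processed in parallel [1, Remark 3.1].

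If parallel work is cheap, one should also be able to *generate* many half-spaces at once. The half-spaces of IPA are well suited to this. For Lipschitz $F$, they can be formed at any point of $\mathbb R^n$, feasible or not, from two evaluations of $F$. We ask how many iterations can be saved in this way, or by any other use of parallel evaluations.

Call $F$ *admissible* if it is 1-Lipschitz on $\mathbb R^n$ and $S_D$ meets the closed unit ball $B$. Any known Lipschitz modulus and any known ball meeting $S_D$ reduce to this case by translation and scaling. The task is to find $x$ with $\|r(x)\|\le\varepsilon$, where $P_C$ is the projection onto $C$ and
$$r(x):=x-P_C\big(x-\tfrac12F(x)\big).$$
An *$M$-parallel method* knows $C$ and $\varepsilon$. In each round it chooses at most $M$ points, as an arbitrary function of the earlier answers, and receives the values of $F$ there. After the last round it outputs a point.

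Let $N(n,M,\varepsilon)$ be the least number of rounds such that, for every $C$, some deterministic $M$-parallel method succeeds on all admissible $F$. Define $N_{\rm ran}(n,M,\varepsilon)$ in the same way for randomized methods that succeed with probability at least $1/2$ on each admissible $F$.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute positive factors, and put
$$p:=\ln(4M),\qquad s:=1+\frac{p^2}{n+p},\qquad \Phi(m,\varepsilon):=m\ln\Big(1+\frac1{m\varepsilon^2}\Big). \tag{1}$$
Our main result (Theorem 4.4) is that, for all $n,M\ge1$ and $0<\varepsilon\le1$,
$$\boxed{\,1+N(n,M,\varepsilon)\asymp1+\Phi(n/s,\varepsilon).\,} \tag{2}$$
Thus the effect of parallel evaluation is to divide the dimension by
$$s\asymp\begin{cases}1,&p\le\sqrt n,\\ p^2/n,&\sqrt n\le p\le n,\\ p,&p\ge n.\end{cases}$$
For $M\le e^{\sqrt n}$, no deterministic method saves more than a constant factor over the best sequential one, at any accuracy. If also $n\ge\varepsilon^{-2}$, then IPA itself uses an optimal number of rounds up to a constant factor. The threshold $\sqrt n$ for $\ln M$ has the right order, since beyond it a parallel half-space algorithm attains (2).

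We also prove that $1+N_{\rm ran}\gtrsim\Phi(n/p,\varepsilon)$. So randomization and parallel evaluation together save at most a factor $O(p)$. When $\varepsilon\le n^{-4}$, both lower bounds hold already for pseudomonotone mappings (Theorem 5.2).

For sequential methods, the bound $O(\varepsilon^{-2})$ is standard, and Anagnostides, Farina, Sandholm and Zhang [6] gave an ellipsoid method that is polynomial in $n$ and $\ln(1/\varepsilon)$. The parallel model is due to Nemirovski [7], who proved a lower bound of order $(n/\ln(2nM))^{1/3}\ln(1/\varepsilon)$ for nonsmooth convex minimization on a cube; see also [8, 9]. Bubeck et al. [10] reached about $\sqrt n$ rounds on the ball. For stationary points of smooth nonconvex functions, Zhou et al. [11] proved that order $\varepsilon^{-2}$ rounds are needed when $n$ exceeds roughly $\varepsilon^{-4}$. Censor and Shehu [12] determined the round complexity of high-dimensional monotone problems with one delayed evaluation per round. When $M$ and $1/\varepsilon$ are polynomial in $n$, the lower bounds in [7–11] do not exceed $\sqrt n$, up to logarithms. For the class studied in [1], formula (2) is sharp in all three parameters.

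Our upper bound extends the centre of gravity method (see [13]). Its main ingredient, Theorem 3.4, constructs $\exp(O(\sqrt{nt}+t))$ points that come close to every convex subset of relative size $e^{-t}$ in a given convex set. Size is measured by the Wills functional [14]; related potentials were used for search problems in [15]. The scale $e^{\sqrt n}$ appears in Matoušek's lower bound for weak nets [16], which can be read as a statement about a single round. We sustain this obstruction for arbitrarily many rounds, using the freezing device of Lovett and Meka [17], and then realize it by one Lipschitz mapping with only a constant loss in accuracy.

Section 2 collects the tools. Section 3 presents the algorithm and its analysis. Section 4 proves the lower bounds, and Section 5 treats pseudomonotone mappings. We make no attempt to optimize absolute constants.

## 2 Preliminaries

For a nonempty closed convex set $K$, a point $x\in\mathbb R^n$ and a point $y\in K$, we have
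$$\langle x-P_Kx,x-y\rangle\ge\operatorname{dist}^2(x,K),\qquad \|x-y\|^2\ge\operatorname{dist}^2(x,K)+\|P_Kx-y\|^2. \tag{3}$$

The function $\Phi$ is increasing in $m$ and decreasing in $\varepsilon$. For $a\ge1$ it satisfies $\Phi(am,\varepsilon)\le a\Phi(m,\varepsilon)$ and $\Phi(m,\varepsilon/a)\le a^2\Phi(m,\varepsilon)$. Hence constant factors in its arguments do not affect its order. Moreover,
$$(\ln2)\min\{m,\varepsilon^{-2}\}\le\Phi(m,\varepsilon)\le\varepsilon^{-2},\qquad \Phi(m,\varepsilon)\le1+2m\ln(1/\varepsilon)\ \text{ if }\varepsilon\le1. \tag{4}$$

The first lemma describes the half-space of IPA, which goes back to [3, 4].

**Lemma 2.1** [1] Let $F$ be admissible and $r(x)\neq0$. Put $z:=x-r(x)$, $d:=r(x)-\frac12(F(x)-F(z))$ and
$$H(x):=\{v:\langle d,v-z\rangle\le0\}.$$
Then $S_D\subset H(x)$ and $\operatorname{dist}(x,H(x))\ge\|r(x)\|/3$.

*Proof* For $x^*\in S_D$, add the inequalities $\langle x-\frac12F(x)-z,x^*-z\rangle\le0$ and $\frac12\langle F(z),x^*-z\rangle\le0$. The distance bound follows from $\langle d,r(x)\rangle\ge\frac12\|r(x)\|^2$ and $\|d\|\le\frac32\|r(x)\|$. □

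**Lemma 2.2** [18, 19] The following statements hold.

(a) If nonnegative integrable functions satisfy $h(\frac{x+y}2)\ge\sqrt{f(x)g(y)}$ for all $x,y$, then $(\int h)^2\ge\int f\int g$.

(b) Marginals and convolutions of log-concave functions are log-concave.

(c) A real random variable $Y$ with a log-concave density satisfies $\mathbb P(Y\ge\mathbb EY)\ge1/e$.

**Lemma 2.3** [20, 21] Let $\mathcal R$ be a semialgebraic family of subsets of $\mathbb R^n$ with VC dimension at most $d\ge1$. Let $\mu$ be a Borel probability measure concentrated on a closed set $K$, and let $0<\alpha\le1/2$. Then some set of $O(d\alpha^{-1}\ln(1/\alpha))$ points of $K$ meets every member of $\mathcal R$ of measure at least $\alpha$.

Closed half-spaces have VC dimension $n+1$. We need one more family.

**Lemma 2.4** For fixed $k$ and $\rho>0$, the sets $\operatorname{conv}\{y_1,\dots,y_k\}+\rho B$ form a semialgebraic family of VC dimension $O(n^2k^2)$.

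*Proof* A point $y$ belongs to such a set exactly when, for some affinely independent subfamily of the $y_i$, the projection of $y$ onto its affine hull has nonnegative barycentric coordinates and lies within distance $\rho$ of $y$. By Cramer's rule for Gram matrices, this is a Boolean combination of at most $a=(n+3)2^k$ polynomial conditions of degree at most $b=2n+2$. There are $nk$ real parameters. The theorem of Goldberg and Jerrum [22] bounds the VC dimension of such a family by $2nk\log_2(8eab)$. □

Finally, let $v$ be uniform on the unit sphere of a subspace of dimension at least $n/2$. Comparing its moments with Gaussian moments gives, for $g\ne0$ and $a>0$,
$$\mathbb Ee^{\langle g,v\rangle}\le e^{\|g\|^2/n},\qquad \mathbb P(\langle g,v\rangle>a)\le e^{-na^2/(4\|g\|^2)}. \tag{5}$$

## 3 A parallel half-space algorithm and its convergence analysis

In this section $K$ and $K'$ denote nonempty compact convex sets. Put
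$$V_K(x):=\tfrac12\operatorname{dist}^2(x,K),\qquad W(K):=\int_{\mathbb R^n} e^{-V_K(x)}\,dx,$$
and let $\mu_K$ be the probability measure with density $e^{-V_K}/W(K)$. Up to normalization, $W$ is the Wills functional [14]. Both $V_K$ and $\frac12\|\cdot\|^2-V_K$ are convex, and $\nabla V_K(x)=x-P_Kx$.

We call a finite set $Q\subset K$ a **$t$-probe** of $K$ if
$$K'\subset K,\quad W(K')\ge e^{-t}W(K)\quad\Longrightarrow\quad\operatorname{dist}(Q,K')\le12\sqrt t .$$

**Algorithm 1**

Step 0. Choose $t>0$ and $\varepsilon>0$. Set $R:=36\sqrt t/\varepsilon$, $K_0:=B$ and $k:=0$.

Step 1. Choose $Q_k$ such that $RQ_k$ is a $t$-probe of $RK_k$.

Step 2. Compute $r(q)$ for all $q\in Q_k$ in parallel. If $\|r(q)\|\le\varepsilon$ for some $q$, output $q$ and stop.

Step 3. Compute $H(q)$ for all $q\in Q_k$ in parallel, and set $K_{k+1}:=K_k\cap\bigcap_{q\in Q_k}H(q)$.

Step 4. Increase $k$ by one and return to Step 1.

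*Remark 3.1* An iteration takes two rounds of $|Q_k|$ evaluations, and the points of $Q_k$ need not be feasible. Step 1 does not evaluate $F$. We make no claim about its arithmetic cost.

We now show that small probes exist. The concentration argument in the next lemma follows Maurey [23].

**Lemma 3.2** The following statements hold.

(a) Let $X$ have a density $f$ proportional to $e^{-V_K}g$, where $g$ is positive, bounded and log-concave. Then for every unit vector $u$,
$$\mathbb P\big(\langle u,P_KX\rangle\ge\langle u,\mathbb EP_KX\rangle-4\big)\ge1/3.$$

(b) If $X\sim\mu_K$, then the single point $q:=\mathbb EP_KX$ is a $\frac14$-probe of $K$.

*Proof* (a) Put $\phi(x):=\langle u,x-P_Kx\rangle$. Since $\frac12(P_Kx+P_Ky)\in K$, the parallelogram law gives
$$V_K\big(\tfrac{x+y}2\big)\le\tfrac12V_K(x)+\tfrac12V_K(y)-\tfrac18(\phi(x)-\phi(y))^2 .$$
As $a^2/8\ge a-2$ for all real $a$, it follows that
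$$e^2f\big(\tfrac{x+y}2\big)\ge\sqrt{f(x)e^{2\phi(x)}\cdot f(y)e^{-2\phi(y)}}.$$
By Lemma 2.2(a), $\mathbb Ee^{2\phi(X)}\,\mathbb Ee^{-2\phi(X)}\le e^4$. The inequalities of Jensen and Markov then give $\mathbb P(\phi(X)>\mathbb E\phi(X)+4)\le e^{-4}$. Now $\langle u,P_KX\rangle=\langle u,X\rangle-\phi(X)$. By Lemma 2.2(b) and (c), the required probability is at least $e^{-1}-e^{-4}>1/3$.

(b) Suppose that $K'\subset K$ and $\operatorname{dist}(q,K')>6$. Choose a unit vector $u$ with $\langle u,y\rangle\le\langle u,q\rangle-6$ for all $y\in K'$. By (a), with probability at least $1/3$ we have $\|P_KX-P_{K'}X\|\ge2$, and then $V_{K'}(X)\ge V_K(X)+2$ by (3). Hence
$$W(K')/W(K)=\mathbb Ee^{V_K(X)-V_{K'}(X)}\le1-\tfrac13(1-e^{-2})<e^{-1/4}.\qquad\square$$

For larger $t$ we replace the mean in (b) by conditional means. Fix an integer $\ell\ge1$. Let $X_1,\dots,X_{2\ell}$ be independent with law $\mu_K$, and let $\bar X$ be their average. Write $\pi_K$ for the law of $\bar X$ and $\nu_{K,x}$ for the law of $X_1$ given $\bar X=x$. Define
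$$q_K(x):=\mathbb E[P_KX_1\mid\bar X=x]\in K.$$
The next lemma shows that this conditioning carries little information, and that $q_K$ changes little when $K$ is cut. Part (a) combines entropy inequalities from [24, 25].

**Lemma 3.3** With KL denoting relative entropy, the following statements hold.

(a) $\displaystyle\int{\rm KL}(\nu_{K,x}\|\mu_K)\,d\pi_K(x)\le n/\ell$.

(b) If $K'\subset K$ and $W(K')\ge e^{-t}W(K)$, then
$$\pi_K\ge e^{-2\ell t}\pi_{K'}\qquad\text{and}\qquad\int\|q_K-q_{K'}\|^2\,d\pi_{K'}\le2t .$$

*Proof* (a) Let $Y_j:=X_1+\dots+X_j$. Its density $f_j$ is log-concave, so its differential entropy $h(Y_j)$ is finite. For $j\ge2$, the mutual information of $X_1$ and $Y_j$ is $I_j=h(Y_j)-h(Y_{j-1})$. The integral in (a) equals $I_{2\ell}$. By the data processing inequality, $I_j$ is nonincreasing in $j$. Therefore
$$\ell I_{2\ell}\le h(Y_{2\ell})-h(Y_\ell).$$
The vector $Y_{2\ell}/2$ is the midpoint of two copies of $Y_\ell$. Nonnegativity of relative entropy and convexity of $-\ln f_\ell$ give
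$$h(Y_{2\ell})-n\ln2=h(Y_{2\ell}/2)\le-\mathbb E\ln f_\ell(Y_{2\ell}/2)\le h(Y_\ell).$$
Thus $\ell I_{2\ell}\le n\ln2\le n$.

(b) Let $Z:=\{z\in(\mathbb R^n)^{2\ell}:\sum_iz_i=0\}$. Normalize Lebesgue measure on $Z$ so that $(x,z)\mapsto(x+z_i)_i$ preserves measure, and put
$$A_K(x):=-\frac1{2\ell}\ln\int_Z\exp\Big(-\sum_iV_K(x+z_i)\Big)\,dz .$$
Then $\pi_K$ has density $e^{-2\ell A_K}/W(K)^{2\ell}$. The function $A_K$ is convex by Lemma 2.2(b). The function $\frac12\|\cdot\|^2-A_K$ is convex by Hölder's inequality, because each $\frac12\|x\|^2-V_K(x+z_i)$ is convex in $x$. The integrand has Gaussian decay, so we may differentiate under the integral. By the symmetry among the $X_i$, this gives
$$\nabla A_K(x)=x-q_K(x).$$

The same facts hold for $K'$, and $\psi:=A_{K'}-A_K\ge0$. Comparing the two densities gives the first assertion, and also
$$\int e^{2\ell\psi}\,d\pi_{K'}=\big(W(K)/W(K')\big)^{2\ell}\le e^{2\ell t}.$$
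By Jensen's inequality, $\int\psi\,d\pi_{K'}\le t$. Since $\psi-\frac12\|\cdot\|^2$ is concave,
$$0\le\psi(x-\nabla\psi(x))\le\psi(x)-\tfrac12\|\nabla\psi(x)\|^2 .$$
As $\nabla\psi=q_K-q_{K'}$, the second assertion follows. □

**Theorem 3.4 (Small probes)** There is an absolute constant $c_0\ge1$ such that, for every $t\ge1$, every $K$ has a $t$-probe $Q$ with
$$\ln|Q|\le c_0\big(\sqrt{nt}+t\big).$$

*Proof* Put
$$\ell:=\lceil\sqrt{n/t}\,\rceil,\qquad\beta:=\tfrac18e^{-12n/\ell},\qquad\alpha:=\tfrac12e^{-2\ell t}.$$
Let $K'\subset K$ satisfy $W(K')\ge e^{-t}W(K)$. Apply Lemma 2.3 to half-spaces and to the law of $P_{K'}X$, where $X\sim\mu_{K'}$. We obtain a polytope $\Pi\subset K'$ that meets every closed half-space of measure at least $\beta$ under this law. It is the convex hull of $k=O(n\beta^{-1}\ln(1/\beta))$ points, where $k$ does not depend on $K'$.

Let $E$ be the set of those $x$ for which
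$${\rm KL}(\nu_{K',x}\|\mu_{K'})\le4n/\ell\qquad\text{and}\qquad\|q_K(x)-q_{K'}(x)\|^2\le8t.$$
Lemma 3.3 and Markov's inequality give $\pi_{K'}(E)\ge1/2$, and hence $\pi_K(E)\ge\alpha$.

Fix $x\in E$ and a unit vector $u$, and put
$$D:=\{y:\langle u,P_{K'}y\rangle\ge\langle u,q_{K'}(x)\rangle-4\}.$$
The density of $\nu_{K',x}$ at $y$ is proportional to $e^{-V_{K'}(y)}f(2\ell x-y)$, where $f$ is the density of a sum of $2\ell-1$ independent samples from $\mu_{K'}$. So Lemma 3.2(a) applies, and $\nu_{K',x}(D)\ge1/3$. Data processing gives the general inequality
$${\rm KL}(\nu\|\mu)\ge\nu(D)\ln(1/\mu(D))-\ln2,$$
from which $\mu_{K'}(D)\ge\beta$. By the choice of $\Pi$,
$$\max_{y\in\Pi}\langle u,y\rangle\ge\langle u,q_{K'}(x)\rangle-4 .$$
This holds for every unit vector $u$, so $\operatorname{dist}(q_{K'}(x),\Pi)\le4$. Consequently
$$\operatorname{dist}(q_K(x),\Pi)\le4+\sqrt{8t}\le7\sqrt t\qquad\text{for all }x\in E.$$

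Let $\gamma$ be the image of $\pi_K$ under $q_K$. This is a probability measure on $K$ that does not depend on $K'$, and we have shown that $\gamma(\Pi+7\sqrt t\,B)\ge\alpha$. By Lemmas 2.3 and 2.4, there is a set $Q\subset K$ of $O(n^2k^2\alpha^{-1}\ln(1/\alpha))$ points that meets every set $\operatorname{conv}\{y_1,\dots,y_k\}+7\sqrt t\,B$ of $\gamma$-measure at least $\alpha$. This $Q$ is a $t$-probe, and
$$\ln|Q|\lesssim\ln(2n)+n/\ell+\ell t\lesssim\sqrt{nt}+t .\qquad\square$$

*Remark 3.5* Let $K$ have nonempty interior. Apply Theorem 3.4 to $RK$, divide the probes by $R$, and pass to a convergent subsequence as $R\to\infty$. Since $R^{-n}W(RK')\to\operatorname{vol}K'$, the limit set meets every $K'\subset K$ with $\operatorname{vol}K'>e^{-t}\operatorname{vol}K$. So the uniform measure on any convex body has such a weak net of size $\exp(O(\sqrt{nt}+t))$. For fixed $t$ this is $e^{O(\sqrt n)}$, the scale of Matoušek's lower bound [16].

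**Theorem 3.6 (Upper bound)** For all $n,M\ge1$ and $0<\varepsilon\le1$,
$$N(n,M,\varepsilon)\lesssim1+\Phi(n/s,\varepsilon).$$

*Proof* Put $m:=n/s$ and fix $x^*\in S_D\cap B$.

Case 1: $m\varepsilon^2>1$. Run IPA [1, Algorithm 2] from $x^0=0$ with step size $1/2$. It projects $x^k$ onto the farthest of $H(x^0),\dots,H(x^k)$, and uses two evaluations per iteration. By Lemma 2.1 and (3), each iteration with $\|r(x^k)\|>\varepsilon$ lowers $\|x^k-x^*\|^2$ by more than $\varepsilon^2/9$. Thus $O(\varepsilon^{-2})$ rounds suffice, and $\varepsilon^{-2}\lesssim\Phi(m,\varepsilon)$ by (4).

Case 2: $m\varepsilon^2\le1$. Put $t_0:=p^2/(16c_0^2(n+p))$. If $t_0<1$, take $t:=1/4$ and the probes of Lemma 3.2(b). Otherwise take $t:=t_0$ and the probes of Theorem 3.4. In the latter case $p\ge16$, so
$$c_0(\sqrt{nt}+t)\le p/2\le\ln M.$$
In both cases $t\asymp s$, and Algorithm 1 is $M$-parallel.

Suppose that iteration $k$ does not stop. Lemma 2.1 shows that $x^*\in K_{k+1}$ and
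$$\operatorname{dist}(RQ_k,RK_{k+1})>R\varepsilon/3=12\sqrt t.$$
Hence $W(RK_{k+1})<e^{-t}W(RK_k)$.

Every nonempty $K$ satisfies $W(K)\ge(2\pi)^{n/2}$. For $a>0$ we also have $\operatorname{dist}^2(x,RB)\ge\|x\|^2/(1+a)-R^2/a$. Taking $a=R^2/n$ gives
$$W(RB)\le(2\pi)^{n/2}e^{n/2}(1+R^2/n)^{n/2}.$$
The number of iterations that do not stop is therefore at most
$$\frac n{2t}\Big(1+\ln\Big(1+\frac{1296\,t}{n\varepsilon^2}\Big)\Big)\lesssim m+\Phi(m,\varepsilon)\lesssim\Phi(m,\varepsilon),$$
where the last step uses (4). □

## 4 Lower bounds for parallel methods

From now on $C=\mathbb R^n$, so that $r(x)=F(x)/2$. A *chain* is a sequence $B\supset K_1\supset\dots\supset K_T$ of nonempty compact convex sets.

A **$(\rho,\varepsilon)$-realization** is a rule that assigns an admissible mapping $F$ to each chain of length $1\le T\le\rho^{-2}$, with the following property:

(R) If $\operatorname{dist}(y,K_j)\ge\rho$, then $\|F(y)\|>2\varepsilon$, and $F(y)$ is determined by $y$, $T$ and $K_1,\dots,K_j$.

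We first construct a realization that loses only a constant factor. We then construct chains that stay away from the queries of a given method.

**Lemma 4.1** For every $\varepsilon>0$ there is a $(108\varepsilon,\varepsilon)$-realization.

*Proof* It suffices to construct, for arbitrary nested nonempty compact convex sets, a 1-Lipschitz $F$ with $K_T\subset S_D$ and the following property: if $\operatorname{dist}(y,K_j)\ge2$, then $F(y)$ depends only on $y,K_1,\dots,K_j$ and has norm greater than $1/27$. Rescaling both arguments and values by $54\varepsilon$ then gives the lemma.

Put $K_0:=\mathbb R^n$. For $0\le j\le T$ define
$$d_j(z):=\operatorname{dist}(z,K_j),\quad e_j(z):=\frac{z-P_{K_j}z}{\max\{1,d_j(z)\}},\quad\omega_j:=(1-d_j)_+,\quad u_j:=\int_0^{d_j}a(1-a)_+\,da.$$
The field $e_j=P_B\circ(I-P_{K_j})$ is Lipschitz. It is monotone, being the gradient of the convex function $\int_0^{d_j}\min\{a,1\}\,da$. Moreover,
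$$\nabla u_j=\omega_je_j,\qquad0=u_0\le\dots\le u_T\le\tfrac16,\qquad1=\omega_0\ge\dots\ge\omega_T\ge0.$$
Define the Lipschitz field
$$G:=\sum_{j=1}^T(u_j-u_{j-1})\,e_j ,$$
which satisfies $\|G\|\le1/6$. We claim that, whatever the value of $T$,
$$\langle G(z)-G(z'),z-z'\rangle\ge-\tfrac12\|z-z'\|^2. \tag{6}$$

Restrict all functions to a line with unit direction $h$, and put $a_j:=\langle e_j,h\rangle$. Then $a_0=0$, $|a_j|\le1$, and $a_j$ is nondecreasing along the line. Using $2a_{j-1}a_j\le a_{j-1}^2+a_j^2$, we get almost everywhere on the line
$$\begin{aligned}
\langle G,h\rangle'&\ge\sum_{j=1}^T(\omega_ja_j-\omega_{j-1}a_{j-1})a_j\\
&\ge\frac12\sum_{j=1}^T(\omega_ja_j^2-\omega_{j-1}a_{j-1}^2)-\frac12\sum_{j=1}^T(\omega_{j-1}-\omega_j)a_j^2\ \ge\ -\frac12 .
\end{aligned}$$
This proves (6).

The map $I+G$ is Lipschitz and strongly monotone, hence bijective. Let $F$ be the Yosida approximation of $G$, that is,
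$$F(y):=G(z),\qquad\text{where }y=z+G(z).$$
Expanding $\|y-y'\|^2$ and using (6) gives $\|y-y'\|^2\ge\|G(z)-G(z')\|^2$. So $F$ is 1-Lipschitz. For $x^*\in K_T$, inequality (3) gives
$$\langle F(y),y-x^*\rangle=\langle G(z),z-x^*\rangle+\|G(z)\|^2\ge0.$$
So $K_T\subset S_D$.

Now suppose that $d_j(y)\ge2$. Then $d_j(z)\ge1$, and $u_i(z)=1/6$ for all $i\ge j$. Thus $G(z)=G_j(z)$, where $G_j$ is the field built from $K_1,\dots,K_j$ alone. Since $I+G_j$ is also bijective, $F(y)=G_j((I+G_j)^{-1}y)$.

It remains to bound the norm. Evaluate all functions at $z$. Let $k$ be the first index with $d_k\ge1$, and put
$$A:=\{i<k:d_i\ge\tfrac12\},\qquad w:=\sum_{i\in A}(u_i-u_{i-1}),\qquad w':=u_k-u_{k-1}.$$
Then $w+w'\ge\int_{1/2}^1a(1-a)\,da=1/12$. By (3), $\langle z-P_{K_i}z,z-P_{K_l}z\rangle\ge d_i^2$ for $i\le l$. Hence all the products $\langle e_i,e_l\rangle$ are nonnegative, and they are at least $1/4$ for $i,l\in A$. Also $\|e_k\|=1$. Therefore
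$$\|G(z)\|^2\ge\tfrac14w^2+w'^2\ge\tfrac15(w+w')^2\ge\tfrac1{720}>27^{-2}.\qquad\square$$

The first chain is a random version of the classical nested-box construction [13].

**Proposition 4.2** Fix a $(\rho,\varepsilon)$-realization. Suppose that a randomized $M$-parallel method with $N$ rounds succeeds with probability at least $1/2$ on each mapping that the realization produces. Then $1+N\gtrsim\Phi(n/p,\rho)$.

*Proof* By (4) we may assume $\rho\le e^{-5}$. Let $b$ be an integer with $1\le b\le\min\{n,\rho^{-2}\}$, to be chosen below. Put
$$d:=\lfloor n/b\rfloor,\qquad\theta:=\tfrac18(4M)^{-1/d}.$$
Every ball of radius $a$ in $\mathbb R^d$ contains $4M$ balls of radius $\theta a$ at mutual distances at least $2\theta a$. Indeed, by comparing volumes, a maximal $4\theta a$-separated subset of the concentric ball of radius $a/2$ has at least $(8\theta)^{-d}=4M$ points. Fix such a family of sub-balls for each ball.

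Let $K_0\subset B$ be a product of $b$ balls of dimension $d$ and radius $b^{-1/2}$, lying in a coordinate subspace. We visit the factors cyclically. To obtain $K_i$ from $K_{i-1}$, replace the current factor by one of its $4M$ sub-balls, selected by an independent uniform digit $\xi_i$. Stop at $T:=bL$, where $L$ is the largest integer with $b^{-1/2}\theta^L\ge\rho$.

Then $T\le b\ln(1/(\sqrt b\,\rho))\le\rho^{-2}$. Two distinct possible values of $K_i$ are at distance at least $2\rho$. So any given point is at distance less than $\rho$ from at most one of them.

We claim that $N+1\ge\frac38(T+1)$. This is clear if $T=0$. Otherwise, run the method on the realization of the random chain, with the method's own random bits fixed. Regard its output as a query in round $N+1$. Put $J_0:=0$. Let $J_j$ be the least $i\in\{1,\dots,T\}$ such that all queries of the first $j$ rounds are at distance at least $\rho$ from $K_i$. If there is no such $i$, put $J_j:=T+1$.

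By (R) and induction on $j$, the event $J_j=i$ is determined by the digits with indices at most $i$. On that event, so are all answers in the first $j$ rounds. Hence, given $J_{j-1}=i$ and these digits, the queries of round $j$ are fixed and the remaining digits are independent and uniform.

For an integer $a\ge1$, the event $J_j>i+a$ requires that $i+a\le T$ and that some query of round $j$ be at distance less than $\rho$ from $K_{i+a}$. Its conditional probability is at most $M(4M)^{-a}\le4^{-a}$. Therefore $\mathbb E(J_j-J_{j-1})\le4/3$. By (R), success requires $J_{N+1}=T+1$. Averaging over the method's random bits gives $\frac12(T+1)\le\frac43(N+1)$, as claimed.

It remains to choose $b$ so that $T+1\gtrsim\Phi(n/p,\rho)$.

Case 1: $p\le n$. Take $b:=\lfloor\min\{n/p,\,e^{-10}\rho^{-2}\}\rfloor$. Then $d\ge p/2$, so $\ln(1/\theta)\le5$. With $x:=1/(b\rho^2)\ge e^{10}$, we get
$$L\ge\lfloor\tfrac1{10}\ln x\rfloor\ge\tfrac1{40}\ln(1+x).$$
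Thus $T\ge b$ and $T\ge\Phi(b,\rho)/40$. Since $b\ge n/(2p)$ or $b\ge\frac12e^{-10}\rho^{-2}$, the required bound follows from the properties of $\Phi$.

Case 2: $p>n$. Take $b:=1$. Then $\ln(1/\theta)\le4p/n$, so $T+1\ge\frac n{4p}\ln(1/\rho)$. The last inequality in (4) completes the proof. □

Against a deterministic method, the chain may depend on the queries. In each round, one well-chosen half-space excludes all queries near a moving centre. The distant queries are excluded one by one, at little cost.

**Proposition 4.3** Fix a $(\rho,\varepsilon)$-realization. Suppose that a deterministic $M$-parallel method with $N$ rounds succeeds on each mapping that the realization produces. Then $1+N\gtrsim\Phi(n/s,\rho)$.

*Proof* Let $\bar p:=\max\{p,\sqrt n\}$. If $\bar p>n/3200$, then either $p>n/3200$ or $p<3200$. In both cases $s\gtrsim p$, and Proposition 4.2 suffices. So assume $\bar p\le n/3200$, and put
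$$\lambda:=\sqrt{\frac n{3200\,\bar p}}\ge1,\qquad\kappa:=\frac{16\bar p}{\lambda^2n}=\frac{51200\,\bar p^2}{n^2}\in\Big[\frac{51200}n,\,1\Big],$$
$$T:=\big\lfloor\Phi(1/(2\kappa),4\rho)\big\rfloor\le\rho^{-2},\qquad\delta_j:=4\rho(1+\kappa)^{T-j}.$$
Since $1/\kappa\asymp n/s$, it is enough to show that $N\ge T$. The choice of $T$ ensures that
$$\sum_{j=1}^T\delta_j^2\le16\rho^2\,\frac{e^{2\kappa T}-1}{2\kappa}\le1. \tag{7}$$

We maintain a centre $x_j$ and a growing list of half-spaces $H=\{x:\langle g_H,x\rangle\le b_H\}$, with $\|g_H\|=1$. Initially $x_0=0$ and the list is empty. Each half-space carries a label $(\ell_H,a_H)$, equal to $(1,1)$ or $(\lambda,\bar p)$. Both labels satisfy
$$\frac{4a_H}{\ell_H^2n}\le\frac\kappa4. \tag{8}$$
Define the slack and the weight of $H$ after round $j$ by
$$\sigma_j(H):=\frac{b_H-\langle g_H,x_j\rangle}{\ell_H\delta_{j+1}},\qquad w_j(H):=e^{a_H(2-\sigma_j(H))}.$$
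We shall preserve the conditions
$$\|x_j\|^2=\sum_{i=1}^j\delta_i^2,\qquad\sigma_j(H)\ge\tfrac12\ \text{ for all listed }H,\qquad\sum_Hw_j(H)\le\frac{35}\kappa. \tag{9}$$
Suppose that (9) holds after round $j-1$, and that the queries of round $j$ are given.

*Moving the centre.* Call $H$ *tight* if $\sigma_{j-1}(H)\le2$. A tight half-space has weight at least 1, so there are at most $35/\kappa\le n/4$ of them. The subspace orthogonal to $x_{j-1}$ and to all their normals therefore has dimension at least $n/2$. For a unit vector $v$ in this subspace, put $x_j:=x_{j-1}+\delta_jv$. The first condition in (9) then holds, and each listed half-space has the new slack
$$\sigma_j(H)=(1+\kappa)\big(\sigma_{j-1}(H)-\langle g_H,v\rangle/\ell_H\big).$$
This is at least $1/2$ if $H$ is tight, and at least 1 otherwise. If $v$ is uniformly distributed, then (5), (8) and $\sigma_{j-1}(H)\ge1/2$ give
$$\frac{\mathbb Ew_j(H)}{w_{j-1}(H)}\le\exp\Big(-\frac{a_H\kappa}2+\frac{4a_H^2}{\ell_H^2n}\Big)\le e^{-\kappa/4}\le1-\frac\kappa5 .$$

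Call a query $y$ *near* if $\|y-x_{j-1}\|\le5\lambda\delta_j$. Call $v$ *bad* if $\langle v,y-x_{j-1}\rangle>\delta_j/4$ for some near query $y$. By (5),
$$\mathbb P(v\text{ is bad})\le Me^{-n/(1600\lambda^2)}=Me^{-2\bar p}\le e^{-\bar p}\le1/n .$$
Consequently
$$\mathbb E\Big[\sum_Hw_j(H)+n\,\mathbf 1_{\{v\text{ is bad}\}}\Big]\le\Big(1-\frac\kappa5\Big)\frac{35}\kappa+1=\frac{35}\kappa-6<n.$$
We can therefore fix a vector $v$ that is not bad and for which the listed half-spaces have total weight at most $35/\kappa-6$.

*Excluding the queries.* Add the half-space
$$\{x:\langle v,x-x_{j-1}\rangle\ge\delta_j/2\}$$
with label $(1,1)$. Its slack is at least $1/2$, so its weight is at most $e^{3/2}<5$. Every near query is at distance at least $\delta_j/4$ from it.

Any other query $y$ satisfies $\|y-x_j\|\ge4\lambda\delta_j$. For each such $y$, add the half-space
$$\Big\{x:\Big\langle\frac{y-x_j}{\|y-x_j\|},\,x-x_j\Big\rangle\le3\lambda\delta_j\Big\}$$
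with label $(\lambda,\bar p)$. It is at distance at least $\delta_j$ from $y$, and its slack is at least 3. These half-spaces have total weight at most $Me^{-\bar p}\le1$. Hence (9) holds after round $j$.

*Conclusion.* Let $K_j$ be the intersection of $B$ with all half-spaces listed so far. By (7) and (9) it contains $x_j$. Every query of round $j$ is at distance at least $\delta_j/4\ge\rho$ from $K_j$. By (R), the values of the final mapping at these queries are already determined, and we return them to the method.

Suppose that $N<T$. Treat the output as a query of round $N+1$, and continue without queries until round $T$. The realization of the resulting chain agrees with every answer given. By (R), its residual at the output exceeds $\varepsilon$. This contradicts the success of the method. □

**Theorem 4.4 (Parallel complexity)** Let $n,M\ge1$ and $0<\varepsilon\le1$, and let $p$, $s$ and $\Phi$ be given by (1). Then
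$$1+N(n,M,\varepsilon)\asymp1+\Phi(n/s,\varepsilon)\qquad\text{and}\qquad1+N_{\rm ran}(n,M,\varepsilon)\gtrsim1+\Phi(n/p,\varepsilon).$$
Both lower bounds hold already for $C=\mathbb R^n$.

*Proof* The upper bound is Theorem 3.6. For the lower bounds, apply Propositions 4.2 and 4.3 to the realization of Lemma 4.1, and use $\Phi(m,108\varepsilon)\asymp\Phi(m,\varepsilon)$. □

## 5 Lower bounds when the underlying mapping is pseudomonotone

One might expect the obstruction to come from the gap between $S$ and $S_D$. We show that, at high accuracy, it is already present for pseudomonotone mappings, where $S=S_D$.

**Lemma 5.1** For every $\varepsilon>0$ there is a $(2\varepsilon^{1/6},\varepsilon)$-realization all of whose mappings are pseudomonotone on $\mathbb R^n$.

*Proof* Put $\rho:=2\varepsilon^{1/6}$. Given a chain of length $1\le T\le\rho^{-2}$, put $h:=\rho/T$, so that $\rho^3\le h\le1$. Define sets $K(\tau)$ for $\tau\ge0$ by
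$$K((T+1-j)h):=K_j,\qquad j=1,\dots,T.$$
Between consecutive nodes, interpolate linearly by Minkowski combinations. For $\tau\le h$ and for $\tau\ge Th$, extend by constants. The sets $K(\tau)$ are compact and convex, and they are continuous and nondecreasing in $\tau$.

For each $y$, the function $\tau\mapsto\operatorname{dist}(y,K(\tau))-\tau$ is continuous and strictly decreasing. It has a unique zero $f(y)\ge0$. Put
$$G(y):=y-P_{K(f(y))}y,\qquad F:=\tfrac h3\,G .$$
Then $\|G(y)\|=f(y)$. Since $K_T\subset K(f(y))$, inequality (3) shows that $K_T\subset S_D$.

*Lipschitz continuity.* If $f(x)\ge f(y)$, then
$$f(x)\le\operatorname{dist}(x,K(f(y)))\le f(y)+\|x-y\|.$$
So $f$ is 1-Lipschitz. Let $\chi_\tau$ be the support function of $K(\tau)$. All the sets lie in $B$, so $\chi_\tau-\chi_{\tau'}$ is Lipschitz with modulus $2|\tau-\tau'|/h$. By Moreau's decomposition, the vector $g_\tau:=y-P_{K(\tau)}y$ minimizes $\frac12\|g-y\|^2+\chi_\tau(g)$. Strong convexity gives
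$$\|g_\tau-g_{\tau'}\|^2\le(\chi_\tau-\chi_{\tau'})(g_{\tau'})-(\chi_\tau-\chi_{\tau'})(g_\tau),$$
and hence $\|g_\tau-g_{\tau'}\|\le2|\tau-\tau'|/h$. For fixed $\tau$, the map $I-P_{K(\tau)}$ is nonexpansive. Therefore $G$ has Lipschitz modulus at most $1+2/h\le3/h$, and $F$ is admissible.

*Pseudomonotonicity.* Suppose that $\langle G(x),y-x\rangle\ge0$. By (3), $\langle G(x),y-w\rangle\ge f(x)^2$ for all $w\in K(f(x))$. It follows that $\operatorname{dist}(y,K(f(x)))\ge f(x)$, and so $f(y)\ge f(x)$. Thus $w:=x-G(x)$ belongs to $K(f(y))$. Using (3) again,
$$\langle G(y),y-x\rangle=\langle G(y),y-w\rangle-\langle G(y),G(x)\rangle\ge f(y)^2-f(y)f(x)\ge0 .$$

*Property* (R). If $\operatorname{dist}(y,K_j)\ge\rho$, then $f(y)\ge(T+1-j)h\ge h$. For $\tau\ge(T+1-j)h$, the set $K(\tau)$ depends only on $T$ and $K_1,\dots,K_j$. These data therefore determine $f(y)$ and $F(y)$. Finally, $\|F(y)\|\ge h^2/3\ge\rho^6/3>2\varepsilon$. □

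**Theorem 5.2** If $0<\varepsilon\le n^{-4}$, then Theorem 4.4 remains true when $N$ and $N_{\rm ran}$ are defined using only the admissible mappings that are pseudomonotone on $\mathbb R^n$.

*Proof* The upper bound passes to the subclass. Let $m=n/s$ in the deterministic case and $m=n/p$ in the randomized case. By Lemma 5.1 and Propositions 4.2 and 4.3, a successful method with $N$ rounds satisfies $1+N\gtrsim\Phi(m,\varepsilon^{1/6})$. Since $m\le n\le\varepsilon^{-1/4}$,
$$\Phi(m,\varepsilon^{1/6})\ge m\ln\big(\varepsilon^{-1/3}/m\big)\ge\tfrac m{12}\ln(1/\varepsilon).$$
The last inequality in (4) now gives $1+N\gtrsim1+\Phi(m,\varepsilon)$. □

*Remark 5.3* The randomized lower bound matches Theorem 3.6 when $\varepsilon^2\ge p/n$, when $p\ge n$, and when $M$ is bounded. Elsewhere a gap of at most a factor $O(p)$ remains, and we do not determine whether randomization helps there. We claim no lower bound for monotone mappings.

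## References

1. Ye, M.: An infeasible projection type algorithm for nonmonotone variational inequalities. Numer. Algorithms **89**, 1723–1742 (2022)
2. Ye, M., He, Y.: A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. **60**, 141–150 (2015)
3. Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**, 1814–1830 (1996)
4. He, B.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
5. Solodov, M.V., Svaiter, B.F.: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765–776 (1999)
6. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432
7. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity **10**, 451–463 (1994)
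8. Balkanski, E., Singer, Y.: Parallelization does not accelerate convex optimization: adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880
9. Diakonikolas, J., Guzmán, C.: Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903
10. Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655
11. Zhou, H., Han, A., Takeda, A., Sugiyama, M.: The adaptive complexity of finding a stationary point. arXiv:2505.09045
12. Censor, Y., Shehu, Y.: Minimax round complexity of delayed first-order methods for monotone variational inequalities. arXiv:2612.09460
13. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
14. Hadwiger, H.: Das Wills'sche Funktional. Monatsh. Math. **79**, 213–221 (1975)
15. Paes Leme, R., Schneider, J.: Contextual search via intrinsic volumes. In: Proc. 59th IEEE Symposium on Foundations of Computer Science (2018)
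16. Matoušek, J.: A lower bound for weak ε-nets in high dimension. Discrete Comput. Geom. **28**, 45–48 (2002)
17. Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. **44**, 1573–1582 (2015)
18. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)
19. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307–358 (2007)
20. Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete Comput. Geom. **2**, 127–151 (1987)
21. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. J. ACM **36**, 929–965 (1989)
22. Goldberg, P.W., Jerrum, M.R.: Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn. **18**, 131–148 (1995)
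23. Maurey, B.: Some deviation inequalities. Geom. Funct. Anal. **1**, 188–197 (1991)
24. Kaimanovich, V.A., Vershik, A.M.: Random walks on discrete groups: boundary and entropy. Ann. Probab. **11**, 457–490 (1983)
25. Cover, T.M., Zhang, Z.: On the maximum entropy of the sum of two dependent random variables. IEEE Trans. Inf. Theory **40**, 1244–1246 (1994)
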